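\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cls}{\mathcal{C}_\delta}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\any}{\mathrm{any}}

\title{Locally minimax multi-fidelity estimators: An index rule for combining importance sampling and control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-fidelity models can select the inputs at which an expensive model is run, and they can serve as control variates. We determine the best combination of the two uses, for any number of models and with every evaluation charged to an expected-cost budget $B$. The criterion is the worst-case error over all ensembles whose output law is close to a given law with finite high-fidelity variance. The competitors are all adaptive algorithms, biased or not, with free choice of inputs. When the models are run from cheapest to dearest at each input, the local asymptotic minimax mean squared error is $B^{-1}(\int_0^\infty\sqrt{-D'(c)}\,dc)^2$, where $D(c)$ is the least mean squared error with which one high-fidelity output can be predicted at expected cost $c$. An unbiased estimator based on Gittins indices attains this value. For failure probabilities, a similar integral gives the minimax root mean squared error within a factor of eight at every finite budget. For arbitrary evaluation orders we give an exact variational formula for the asymptotic constant; reordering saves at most $10\%$ of the cost if successive model costs differ tenfold. Under a moment of order above two, one unbiased algorithm attains the constant without knowing the output law, pilot cost included.
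\end{abstract}

{\small\textbf{Keywords.} multi-fidelity, importance sampling, control variates, rare-event simulation, Gittins index}

\section{Introduction}

This paper determines how accurately the mean of an expensive model can be estimated when several cheaper models may be used both to decide where to sample and to correct the samples. Either use reduces variance, and both consume evaluations from the same budget.

Control variate (CV) methods fix the number of runs of each group of models before the outputs are seen. They include multi-level and multi-fidelity Monte Carlo \cite{giles,mfmc}, approximate control variates (ACV) \cite{acv}, and the multi-level best linear unbiased estimator (MLBLUE), which is optimal among linear estimators of this kind \cite{blue}. Recent algorithms also learn the allocation and account for the pilot study, with the MLBLUE as their benchmark \cite{xu,dixon}. Multi-fidelity importance sampling (MFIS) instead uses the cheap models to bias the distribution of the high-fidelity inputs \cite{mfis,kramer}.

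Pham and Gorodetsky \cite{pham} combined the two approaches for one low-fidelity model and observed improvements of up to $50\%$ over MFIS. They also studied the loss from estimating CV weights under a Gaussian assumption. They left open how to use several low-fidelity models in the hybrid estimator, and how to weigh the cost of obtaining a biasing distribution against the variance that it removes. Answering these questions requires a lower bound that covers every way of using the models.

Several special cases are understood. With one cheap and one expensive measurement, the problem is one of two-phase sampling \cite{neyman}, and optimal acceptance probabilities have been derived in a number of settings \cite{prescott,warne,zrnic,angelopoulos}. With many levels, Rhee and Glynn \cite{rhee} optimized continuation probabilities that do not depend on the outputs, and Kahal\'e \cite{kahale} solved a problem of that form by a convex hull. For given output-dependent probabilities, the efficient correction is augmented inverse probability weighting \cite{robins}. Selective refinement \cite{elfverson,hajiali} uses the outputs to decide whether to refine a sample, and gives upper bounds on the cost of computing failure probabilities. To our knowledge, neither the optimal output-dependent design for many models nor a matching lower bound over all adaptive algorithms was known.

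Our main results concern algorithms that run the models in order of cost at each input.
\begin{enumerate}
\item Theorem~\ref{t:main} gives the local asymptotic minimax constant in closed form, and an unbiased estimator that attains it.
\item Theorem~\ref{t:finite} gives the minimax error for failure probabilities within universal constants at every budget. Corollary~\ref{c:rates} deduces that, for nondegenerate discretization hierarchies, the rates of selective refinement are optimal and fixed allocations cannot attain them.
\end{enumerate}
Two further results remove the ordering and the prior knowledge.
\begin{enumerate}
\item[3.] Theorem~\ref{t:any} gives a variational formula for arbitrary evaluation orders.
\item[4.] Theorem~\ref{t:learn} attains the asymptotic constant without knowledge of the output law, if the high-fidelity output has a moment of order above two.
\end{enumerate}
The lower bounds are worst cases over ensembles described by their output law. They do not exclude gains from additional assumptions, such as smoothness in all of the inputs.

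The proofs draw on classical ideas. The index is that of Gittins \cite{gittins}, and its running minimum plays the role that it has in \cite{weber,bank}. The form of the estimator comes from \cite{robins,rhee}. The lower bounds use the van Trees inequality \cite{gill} and a duality in the spirit of Elfving \cite{elfving} and Donoho and Liu \cite{donoho}. Armstrong \cite{armstrong} proved related efficiency bounds for adaptive treatment assignment.

Section~\ref{s:background} sets up the problem, and Section~\ref{s:index} presents the estimator and the main theorems. Section~\ref{s:general} treats arbitrary orders and unknown laws. Section~\ref{s:examples} contains analytical examples, and Section~\ref{s:conclusions} concludes. The longer proofs are in the appendices.

\section{Background}\label{s:background}

An \emph{ensemble} is a vector $Y=(Y_0,\ldots,Y_M)$ of Borel functions of a random input $Z$. We want the mean of the high-fidelity output $Y_0$. One run of $Y_i$ costs $c_i$, where $c_0\ge\cdots\ge c_M>0$. Only model runs are charged.

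We write $Z=(X,\Xi)$, where $X$ and $\Xi$ are independent random vectors with known laws and $\Xi$ has a density. The part $X$, whose law is denoted by $\nu$, contains the coordinates whose effect on the outputs the user models statistically. Examples are the leading Karhunen--Lo\`eve coefficients, or the coordinate along a design point. This part may be absent. The \emph{output law} of the ensemble is the conditional law of $Y$ given $X$.

Fix a nominal output law $P(dy\mid x)$. Unless stated otherwise, expectations refer to $\nu(dx)P(dy\mid x)$. We assume $\E Y_0^2<\infty$, choose a version of $P$ with $\E[Y_0^2\mid X=x]<\infty$ for every $x$, and put $\mu_0=\E Y_0$. For $0<\delta\le1/2$, let $\cls$ be the class of all ensembles whose output law $P'$ satisfies
\begin{equation}\label{e:class}
1-\delta\le\frac{dP'(\cdot\mid x)}{dP(\cdot\mid x)}\le1+\delta\qquad\text{for $\nu$-almost every }x.
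\end{equation}
Thus $P$ plays the role that the covariance matrix plays in ACV theory. It is available for designing the estimator, but the target is the unknown mean $\E_{P'}Y_0$.

\subsection{Target application: failure probabilities}
In reliability analysis $Y_0=\one\{g(Z)<0\}$ for a limit state function $g$. The low-fidelity outputs may be indicators, approximate values of $g$, or any other diagnostics. We make no assumption on them.

\subsection{Algorithms and minimax error}
At each step an \emph{algorithm} either chooses an input and a model to run, or stops and returns an estimate $\mathcal Q$. Its decisions are measurable functions of a random seed and of everything seen so far. This covers ACV estimators, MFIS with a trained biasing density, and subset simulation. The algorithm is \emph{ordered} if it runs $Y_i$ at an input only after running $Y_M,\ldots,Y_{i+1}$ there. It may still interleave inputs and return to earlier ones. Define
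\[
e_{\any}(B,\delta)=\inf_{\mathcal Q}\ \sup_{Y\in\cls}\ \bigl(\text{root mean squared error of $\mathcal Q$ on $Y$}\bigr),
\]
where the infimum is over algorithms with expected cost at most $B$ on every ensemble in $\cls$. Define $e_{\ord}(B,\delta)$ in the same way with ordered algorithms.

A \emph{rule} $\tau$ is a deterministic measurable procedure for a single input. Given $x$ and the outputs seen so far, it runs another model or stops, possibly at once. Let $S(\tau)$ be the set of models that it runs, and let $C_\tau(x)$ be its expected cost under $P(\cdot\mid x)$. For a function $h(x,y)$, write $h_S=\E[h\mid X,Y_S]$ and $h_\tau=h_{S(\tau)}$. The event $\{S(\tau)=S\}$ depends only on $(X,Y_S)$, so $h_\tau$ is the conditional expectation of $h$ given what $\tau$ observes.

\subsection{The prediction curve}
Number the $L=M+1$ models as stages, from the cheapest. Stage $k$ runs $Y_{L-k}$ at cost $w_k=c_{L-k}$, and $W_k=w_1+\cdots+w_k$. Let $\F_k$ be generated by $X$ and the outputs of the first $k$ stages, and set
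\[
m_k=\E[Y_0\mid\F_k],\qquad v_k=\Var[Y_0\mid\F_k],\qquad \Delta_k=m_k-m_{k-1}.
\]
An ordered rule is a stopping time with values in $\{0,\ldots,L\}$. The \emph{prediction curve} is
\begin{equation}\label{e:D}
D(c)=\inf\{\E(Y_0-m_\tau)^2:\ \tau\text{ a randomized stopping time},\ \E W_\tau\le c\}.
\end{equation}
It is convex and nonincreasing, and it vanishes for $c\ge W_L$. We write $s(c)=-D'(c)$, using the right derivative. To avoid a trivial case we assume $D(0)>0$.

\section{The index estimator}\label{s:index}

This section shows that the curve \eqref{e:D}, which concerns a single sample, determines the difficulty of estimating the mean. We first construct the estimator.

After $k<L$ stages, the \emph{index} of a sample is the largest variance that further runs can resolve per unit cost:
\begin{equation}\label{e:index}
G_k=\max_{\tau>k}\frac{\E[v_k-v_\tau\mid\F_k]}{\E[W_\tau-W_k\mid\F_k]}.
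\end{equation}
Equivalently, $G_k$ is the unique zero in $\lambda\ge0$ of the function $A_k$ given by the backward recursion
\begin{equation}\label{e:dp}
A_L(\lambda)=0,\qquad A_k(\lambda)=\E\bigl[\Delta_{k+1}^2+\max\{A_{k+1}(\lambda),0\}\bigm|\F_k\bigr]-\lambda w_{k+1}.
\end{equation}
The \emph{sampling rate} of stage $k$ is
\[
r_k=\min_{0\le l<k}\sqrt{G_l},\qquad k=1,\ldots,L.
\]
It is known before stage $k$ is run, and it does not increase with $k$.

\medskip
\noindent\textbf{Algorithm 1} (index estimator with scale $N>0$ and cutoff $\eta\ge0$).
\begin{enumerate}
\item Draw a Poisson number of inputs with mean $N\E r_1$. For each, draw $X$ from the biasing distribution $r_1(x)\nu(dx)/\E r_1$ and $\Xi$ from its own law.
\item For input $j$, draw $u_j$ uniformly from $(0,r_1^{(j)})$. Run stages $k=1,2,\ldots$ for as long as $r_k^{(j)}>\max(u_j,\eta)$.
\item Return
\begin{equation}\label{e:estimator}
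\mathcal Q_{N,\eta}=\mu_0+\frac1N\sum_j\sum_{k=1}^L\frac{\Delta_k^{(j)}}{r_k^{(j)}}\,\one\{r_k^{(j)}>\max(u_j,\eta)\}.
\end{equation}
\end{enumerate}
Each model is used twice. It enters the biasing distribution of the later stages through the rates, and it enters their control variates through $m_k$. The term $\mu_0$ is the known mean of the first control variate $m_0(X)$.

\begin{theorem}[Optimal constant]\label{t:main}
Let
\begin{equation}\label{e:gamma}
\Gamma=\int_0^\infty\sqrt{s(c)}\,dc .
\end{equation}
\begin{enumerate}
\item[(a)] For every $B>0$, the estimator $\mathcal Q_{B/\Gamma,0}$ is unbiased on $\cls$. Under $P$ it has expected cost $B$ and variance $\Gamma^2/B$.
\item[(b)] For every $\delta\in(0,1/2]$,
\[
(1-\delta)\Gamma\le\liminf_{B\to\infty}\sqrt B\,e_{\ord}(B,\delta)\le\limsup_{B\to\infty}\sqrt B\,e_{\ord}(B,\delta)\le(1+\delta)\Gamma.
\]
\end{enumerate}
\end{theorem}

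The proof, in Appendix~\ref{a:main}, rests on two propositions. The first says that stages with rate $r$ resolve, on average, exactly $r^2$ units of variance per unit cost, and that stopping early cannot improve this ratio.

\begin{proposition}\label{p:index}
Let $\varphi:[0,\infty)\to[0,\infty)$ be Borel. For every $x$ and every stopping time $\sigma$,
\begin{equation}\label{e:calibration}
\E\Bigl[\sum_{k\le\sigma}\Delta_k^2\,\varphi(r_k^2)\Bigm|X=x\Bigr]\le\E\Bigl[\sum_{k\le\sigma}w_kr_k^2\,\varphi(r_k^2)\Bigm|X=x\Bigr],
\end{equation}
with equality for $\sigma=L$. Moreover,
\begin{equation}\label{e:slope}
\E\sum_{k=1}^Lw_k\varphi(r_k^2)=\int_0^{W_L}\varphi(s(c))\,dc.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{a:index}.\end{proof}

The second proposition turns an inequality for one sample into a lower bound for all algorithms. Call a square-integrable $h(x,y)$ a \emph{certificate} of type $\any$ if, for every $x$ and every rule $\tau$,
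\begin{equation}\label{e:certificate}
\E[h\mid X=x]=0,\qquad \E[h_\tau^2\mid X=x]\le C_\tau(x).
\end{equation}
A certificate of type $\ord$ need satisfy this only for ordered rules.

\begin{proposition}\label{p:lower}
Let $h$ be a certificate of type $t\in\{\ord,\any\}$.
\begin{enumerate}
\item[(a)] If $|h|\le H$, then for every $B>0$,
\[
e_t(B,\delta)^2\ge\frac{(\E[hY_0])^2}{B/(1-\delta)^2+\pi^2H^2/\delta^2}.
\]
\item[(b)] Whether or not $h$ is bounded, $\liminf_{B\to\infty}\sqrt B\,e_t(B,\delta)\ge(1-\delta)\E[hY_0]$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

For a rare event, the limit $B\to\infty$ may be far from the available budget. The next theorem has no limit, and its constants do not depend on the failure probability, the costs or the number of models.

\begin{theorem}[Failure probabilities at every budget]\label{t:finite}
Suppose $Y_0\in\{0,1\}$, and let
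\[
\Lambda(B,\delta)=\int_0^\infty\min\Bigl\{\delta\,s(c),\ \sqrt{s(c)/B}\Bigr\}\,dc.
\]
For every $B>0$ and $\delta\in(0,1/2]$,
\[
\tfrac14\Lambda(B,\delta)\le e_{\ord}(B,\delta)\le2\Lambda(B,\delta).
\]
Algorithm 1 with cutoff $\eta=1/(\delta\sqrt B)$, which may be biased, achieves the upper bound.
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

The restriction to ordered algorithms matters little when the model costs are well separated.

\begin{corollary}\label{c:order}
Let $\kappa=\max_i(c_i+\cdots+c_M)/c_i$. Then $e_{\ord}(\kappa B,\delta)\le e_{\any}(B,\delta)\le e_{\ord}(B,\delta)$. Hence Theorems~\ref{t:main}(b) and~\ref{t:finite} hold for $e_{\any}$, with their lower bounds divided by $\sqrt\kappa$.
\end{corollary}
\begin{proof}
Whenever an algorithm requests $Y_i$, first run those of $Y_M,\ldots,Y_{i+1}$ that are missing at that input. The new algorithm is ordered and costs at most $\kappa$ times as much. Finally, $\Lambda(\kappa B,\delta)\ge\Lambda(B,\delta)/\sqrt\kappa$.
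\end{proof}

If $c_i\ge10c_{i+1}$ for all $i$, then $\kappa<10/9$ for any number of models. The three examples of \cite{pham} have $\kappa\le12/11$.

\section{Arbitrary evaluation orders and unknown output laws}\label{s:general}

When many models have similar costs, the choice of the next model can matter. This section characterizes the optimum in that case, and then shows that it can be reached without knowing $P$.

Call a function \emph{$\tau$-computable} if it depends only on $x$ and on what the rule $\tau$ observes. For square-integrable $f(x,y)$, define
\begin{equation}\label{e:variational}
\Gamma_{\any}(f)=\inf\Bigl\{\sum_{j=1}^J\E\sqrt{C_{\tau_j}(X)\,\Var[a_j\mid X]}\ :\ f=\sum_{j=1}^Ja_j\ \text{a.s.}\Bigr\}.
\end{equation}
The infimum is over $J$, rules $\tau_j$, and square-integrable $\tau_j$-computable functions $a_j$. Define $\Gamma_{\ord}$ in the same way with ordered rules. Formula \eqref{e:variational} is the multi-level cost formula, with arbitrary decision trees in place of levels.

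\begin{theorem}[Variational formula]\label{t:any}
Let $t\in\{\ord,\any\}$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] The bounds of Theorem~\ref{t:main}(b) hold for $e_t$ with $\Gamma_t(Y_0)$ in place of $\Gamma$. In particular, $\Gamma_{\ord}(Y_0)=\Gamma$.
\item[(b)] For every $B>0$, the error $e_t(B,\delta)$ lies between $1/4$ and $3/2$ times
\[
\inf_{f\in L^2}\bigl\{B^{-1/2}\Gamma_t(f)+\delta\,\E|Y_0-f|\bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:any}.\end{proof}

\begin{theorem}[Unknown output law]\label{t:learn}
For each $t\in\{\ord,\any\}$ and all sufficiently large $B$, there is an algorithm $\widehat{\mathcal Q}_B$ of type $t$, depending only on $B$, the costs and the input law, with the following properties.
\begin{enumerate}
\item[(a)] On every ensemble with integrable $Y_0$, it is unbiased and has expected cost at most $B$, pilot runs included.
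\item[(b)] For every $P$ with $\E|Y_0|^{2+\alpha}<\infty$ for some $\alpha>0$, and every $\delta\in(0,1/2]$,
\[
\limsup_{B\to\infty}\ \sup_{Y\in\cls}B\,\Var[\widehat{\mathcal Q}_B]\le(1+\delta)^2\,\Gamma_t(Y_0)^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:learn}.\end{proof}

Thus learning the control variates, the biasing distributions and the allocation is free to first order. The theorem gives no rate of convergence, and its algorithm is meant as a proof of attainability.

\section{Analytical examples}\label{s:examples}

\subsection{One low-fidelity model}
Let $M=1$ and let $X$ be absent. By \eqref{e:dp}, $G_1=v_1/c_0$, and $G_0$ is the root $\lambda$ of
\[
\Var[m_1]+\E\max\{v_1-\lambda c_0,0\}=\lambda c_1.
\]
The high-fidelity model is run with probability $\min\{1,\sqrt{v_1/(\lambda c_0)}\}$. This recovers the two-phase threshold design (compare \cite{angelopoulos}).

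The gain over each ingredient is easiest to see when the surrogate is free. Take $M=0$ and let $X$ be the surrogate's output, so that $\Gamma^2=c_0(\E\sqrt{v_0})^2$. Suppose that $X$ sorts the inputs into three classes. The first has mass $(1-\zeta)\mu_0$ and always fails. The second has mass $2\zeta\mu_0$ and fails with probability $1/2$. The rest never fail. The optimal variances per high-fidelity run are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Use of $X$}&\textbf{Variance}&\textbf{Value}\\
\midrule
Control variate only&$\E v_0$&$\zeta\mu_0/2$\\
Biasing distribution only&$(\E\sqrt{m_0})^2-\mu_0^2$&at least $0.8\,\zeta\mu_0^2$\\
Both&$(\E\sqrt{v_0})^2$&$\zeta^2\mu_0^2$\\
\bottomrule
\end{tabular}
\end{center}
The gain over ideal MFIS is unbounded as $\zeta\to0$. It comes from sampling where the surrogate is undecided, whereas MFIS samples where it predicts failure.

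\subsection{Gaussian ensembles}
Let $X$ be absent and let $Y$ be jointly Gaussian. Restricting \eqref{e:variational} to fixed sets $S$ of models and linear functions $a_j$ gives a number $\Gamma_{\rm lin}$, whose square is the variance--cost product of the optimally allocated MLBLUE \cite{blue}. The Hahn--Banach theorem on the span of the centered outputs gives a linear $h$ with $\E[hY_0]=\Gamma_{\rm lin}$ and $\E h_S^2\le\sum_{i\in S}c_i$ for every $S$.

By Gaussianity, the conditional variance of $h_{S\cup\{i\}}$ given $Y_S$ is the constant $\E h_{S\cup\{i\}}^2-\E h_S^2$. Summing along the steps of any rule gives $\E h_\tau^2\le C_\tau$, so $h$ is a certificate. Therefore $\Gamma_{\any}(Y_0)=\Gamma_{\rm lin}$. Importance sampling gains nothing to first order for Gaussian outputs, and these are the hardest outputs with a given covariance.

\subsection{A discretization hierarchy}
Let $X$ be absent, $Y_0\in\{0,1\}$, and $w_k=2^{\gamma k}$ with $\gamma>1$. Assume that for some $a,a'>0$,
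\begin{equation}\label{e:hierarchy}
P(v_k>0)\le a'2^{-k},\qquad \E v_k\ge a2^{-k},\qquad 0\le k<L.
\end{equation}
The first condition holds if stage $k$ returns $g(Z)$ to within $2^{-k}$ and $g(Z)$ has a bounded density. The second says that the discretization error does leave failure undecided at this scale.

\begin{corollary}\label{c:rates}
Assume \eqref{e:hierarchy} and let $2^{-L}\le\varepsilon\le\varepsilon_0$. The least budget for which $e_{\any}(B,1/2)\le\varepsilon$ is of order
\[
\varepsilon^{-2}\quad(\gamma<2),\qquad \varepsilon^{-2}\log^2(1/\varepsilon)\quad(\gamma=2),\qquad \varepsilon^{-\gamma}\quad(\gamma>2).
\]
Any algorithm that fixes its inputs and model runs before seeing outputs needs a budget of order at least $\varepsilon^{-1-\gamma}$. Here $\varepsilon_0>0$ and the implied constants depend only on $a,a',\gamma$.
\end{corollary}
\begin{proof}See Appendix~\ref{a:rates}.\end{proof}

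The upper bounds are the rates of selective refinement \cite{elfverson}. The corollary shows that they cannot be improved near any law satisfying \eqref{e:hierarchy}, and that this includes the logarithmic factor.

\section{Conclusions}\label{s:conclusions}

For models run in order of cost, the local minimax constant of multi-fidelity estimation is an explicit functional of the prediction curve. The optimal estimator uses conditional means as control variates, and it keeps each sample with a probability proportional to the square root of its lowest index so far. The index is what balances the cost of biasing against the variance removed. For failure probabilities, the same curve determines the minimax error up to universal constants at every budget.

Two practical questions remain. One is the budget needed to learn the indices under structural assumptions on the output law. The other is the efficient solution of \eqref{e:variational} for special ensembles with many models of similar cost.

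\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{p:index}}\label{a:index}

We use jointly measurable regular conditional distributions, and first work conditionally on $X=x$. By induction in \eqref{e:dp}, for $k<L$ the function $A_k$ is continuous and strictly decreasing, with $A_k(0)=v_k$ and $A_k(\lambda)\le v_k-\lambda w_{k+1}$. It therefore has a unique zero $G_k\in[0,v_k/w_{k+1}]$. Backward induction also gives
\[
A_k(\lambda)=\max_{\tau>k}\E\Bigl[\sum_{k<l\le\tau}(\Delta_l^2-\lambda w_l)\Bigm|\F_k\Bigr],
\]
which shows that this zero equals \eqref{e:index}. Put $G_L=0$. For each $\lambda\ge0$, the stopping time
\[
\tau_\lambda=\min\{k:A_k(\lambda)\le0\}=\min\{k:G_k\le\lambda\}
\]
maximizes $\E\sum_{k\le\tau}(\Delta_k^2-\lambda w_k)$. Note that $\{k\le\tau_\lambda\}=\{r_k^2>\lambda\}$.

Define two finite measures on $[0,G_0]$ by
\[
\alpha_\sigma(I)=\E\sum_{k\le\sigma}\Delta_k^2\one\{r_k^2\in I\},\qquad \beta_\sigma(I)=\E\sum_{k\le\sigma}w_k\one\{r_k^2\in I\}.
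\]
For $0\le a<b$, the condition $r_k^2\in(a,b]$ means $\tau_b<k\le\tau_a$. Comparing $\tau_b$ with $\tau_b\vee(\sigma\wedge\tau_a)$ at $\lambda=b$ gives the first inequality below, and comparing $\tau_a$ with $\tau_b$ at $\lambda=a$ gives the second:
\[
\alpha_\sigma((a,b])\le b\,\beta_\sigma((a,b]),\qquad \alpha_L((a,b])\ge a\,\beta_L((a,b]).
\]
Comparing $\tau_0$ with $L$ at $\lambda=0$ gives $\alpha_L(\{0\})=0$. Subdividing the intervals and letting the mesh tend to zero yields $\alpha_\sigma(d\lambda)\le\lambda\beta_\sigma(d\lambda)$, with equality for $\sigma=L$. This is \eqref{e:calibration}.

Now let $\beta$ be the average of $\beta_L$ over $x$. Since $\E v_\tau=\E\sum_{k>\tau}\Delta_k^2$, the optimality of $\tau_\lambda$ gives
\[
\inf_{c\ge0}\{D(c)+\lambda c\}=\E v_{\tau_\lambda}+\lambda\E W_{\tau_\lambda}=\int\min(\ell,\lambda)\,\beta(d\ell).
\]
Let $\tilde s$ be the nonincreasing function on $(0,W_L)$ that maps Lebesgue measure to $\beta$, extended by zero. The convex nonincreasing function $\tilde D(c)=\int_c^\infty\tilde s$ has the same infimum for every $\lambda\ge0$. By convex duality $D=\tilde D$ on $(0,\infty)$. Hence $s=\tilde s$ almost everywhere, which proves \eqref{e:slope}. \qed

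\section{Proof of Proposition~\ref{p:lower}}\label{a:lower}

For (a), let $|\theta|\le\delta/H$ and $P_\theta(dy\mid x)=(1+\theta h(x,y))P(dy\mid x)$. This law satisfies \eqref{e:class}, and its high-fidelity mean is $\psi(\theta)=\mu_0+\theta\E[hY_0]$. Fix an algorithm of type $t$ with expected cost at most $B$ and mean squared error at most $e^2$ on $\cls$.

\paragraph{Step 1: reduction to independent samples.}
By the isomorphism theorem for atomless probability measures \cite[Theorem 17.41]{kechris}, we may take $\Xi$ uniform on $[0,1)$. Choose a Borel map $\phi_\theta$ such that $\phi_\theta(x,U)$ has law $P_\theta(\cdot\mid x)$ when $U$ is uniform. In the \emph{ideal experiment}, the $j$th distinct input $(x_j,\xi_j)$ chosen by the algorithm has outputs $\phi_\theta(x_j,U_j)$, where the $U_j$ are independent and uniform.

To imitate this with actual ensembles, partition the input space into dyadic cubes $R$ of side $2^{-l}$. Attach independent uniform variables $U_R$ to the cubes, and set
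\[
Y(x,\xi)=\phi_\theta\bigl(x,\ (2^l\xi+U_R)\bmod1\bigr)\qquad\text{for }(x,\xi)\in R.
\]
Every realization has output law exactly $P_\theta$, so it belongs to $\cls$. The first query in each cube meets a fresh uniform variable. The two experiments can therefore be coupled to agree until two distinct queried inputs lie in one cube. For fixed $n$, the probability that this happens during the first $n$ steps of the ideal experiment tends to zero as $l\to\infty$.

Apply this coupling to the cost of the first $n$ steps, and to the truncated squared error on the event that the algorithm has stopped by then. Both are bounded. Let $l\to\infty$, and then remove the truncations by monotone convergence. We find that, for every $\theta$, the ideal experiment has expected cost at most $B$, terminates almost surely, and has mean squared error at most $e^2$.

\paragraph{Step 2: Fisher information.}
Stop the ideal experiment after at most $n$ steps, and let $S_j$ be the set of models run at input $j$. Running model $i$ at an input where $S$ has been observed multiplies the likelihood ratio against $\theta=0$ by $(1+\theta h_{S\cup\{i\}})/(1+\theta h_S)$. Since $h_\emptyset=0$, the likelihood ratio of the seed and transcript is $\prod_{j\le n}(1+\theta h^{(j)}_{S_j})$. The score is
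\[
\sum_{j\le n}T_j,\qquad T_j=\frac{h^{(j)}_{S_j}}{1+\theta h^{(j)}_{S_j}}.
\]
We have $h_S/(1+\theta h_S)=\E_\theta[h/(1+\theta h)\mid X,Y_S]$. Thus each $T_j$ evolves, step by step, as a bounded martingale started at zero. Only one of these martingales moves at each step, so they are orthogonal. The Fisher information is therefore $I(\theta)=\sum_j\E_\theta T_j^2$.

Condition on the seed and on all $U_i$ with $i\ne j$. This determines whether input $j$ is reached and, if it is, the value $x_j$. The runs at that input then follow a deterministic rule $\tau$ of type $t$, applied to a sample from $P_\theta(\cdot\mid x_j)$. By \eqref{e:certificate}, the conditional mean of $T_j^2$ is
\[
\E\Bigl[\frac{h_\tau^2}{1+\theta h_\tau}\Bigm|X=x_j\Bigr]\le\frac{C_\tau(x_j)}{1-\delta}.
\]
The conditional expected cost spent on input $j$ is at least $(1-\delta)C_\tau(x_j)$. Summing over $j$ gives $I(\theta)\le B/(1-\delta)^2$.

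\paragraph{Step 3: the van Trees inequality.}
We use the following form of this inequality \cite{gill}. For a smooth family indexed by $[-b,b]$, with information at most $\bar I$ and an affine target $\psi$, every estimator has average squared error at least $(\psi')^2/(\bar I+\pi^2/b^2)$ under the prior density $b^{-1}\cos^2(\pi\theta/2b)$. Our likelihood ratios are polynomials in $\theta$, bounded above and away from zero, so it applies with $b=\delta/H$.

Clip the estimate to the range of $\psi$, which does not increase its error, and return $\mu_0$ if the algorithm has not stopped after $n$ steps. Apply the inequality and let $n\to\infty$. Bounded convergence proves (a).

\paragraph{Step 4: unbounded certificates.}
Fix $\epsilon>0$. Obtain $h^n$ by clipping $h$ to $[-n,n]$ and centering conditionally on $X$. Then replace $h^n$ by zero at those $x$ where $\E[(h-h^n)^2\mid X=x]>\epsilon^2c_M$. The probability of this set tends to zero, so $h^n\to h$ in $L^2$.

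A rule that runs any model at $x$ has $C_\tau(x)\ge c_M$. By the triangle inequality, $h^n/(1+\epsilon)$ is therefore a bounded certificate. Apply (a) to it, and let $B\to\infty$, then $n\to\infty$, then $\epsilon\to0$. This proves (b). \qed

\section{Proofs of Theorems~\ref{t:main} and~\ref{t:finite}}\label{a:main}

\paragraph{Upper bounds.}
Put $\Gamma_\eta=\int_{\{s>\eta^2\}}\sqrt{s(c)}\,dc$ and $\tau=\tau_{\eta^2}$. We have $\E r_1<\infty$ because $r_1^2\le v_0/w_1$. The pairs (input, $u_j$) in Algorithm 1 form a Poisson process on $\{0<u<r_1\}$, whose intensity is $N$ times the product of the input law and Lebesgue measure. For fixed $u>0$, the terms $\Delta_kr_k^{-1}\one\{r_k>\max(u,\eta)\}$ are orthogonal martingale differences under $P$. Campbell's formulas and Proposition~\ref{p:index} give, under $P$,
\begin{align*}
\Var[\mathcal Q_{N,\eta}]&=\frac1N\,\E\int_0^\infty\Bigl(\sum_k\frac{\Delta_k}{r_k}\one\{r_k>\max(u,\eta)\}\Bigr)^2du
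=\frac1N\,\E\sum_k\frac{\Delta_k^2}{r_k}\one\{r_k>\eta\}=\frac{\Gamma_\eta}N,\\
\E[\text{cost}]&=N\,\E\sum_kw_kr_k\one\{r_k>\eta\}=N\Gamma_\eta.
\end{align*}
Under a law $P'$ satisfying \eqref{e:class}, the first expression in each line remains valid with $\E_{P'}$ in place of $\E$. Their integrands are nonnegative, so the variance and the cost each grow by a factor of at most $1+\delta$. The mean of the estimator is
\[
\mu_0+\E_{P'}\sum_k\Delta_k\one\{r_k>\eta\}=\E_{P'}m_\tau.
\]
Taking $N=B/((1+\delta)\Gamma_\eta)$ gives expected cost at most $B$ and standard deviation at most $(1+\delta)\Gamma_\eta/\sqrt B$ on $\cls$. If $\Gamma_\eta=0$, no model is run and any $N$ will do.

Suppose $\eta=0$. Taking $\varphi=\one_{\{0\}}$ in \eqref{e:calibration} shows that $\Delta_k=0$ almost surely on $\{r_k=0\}$. Hence $m_\tau=Y_0$ and the estimator is unbiased. This proves Theorem~\ref{t:main}(a) and the upper bound in (b).

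Now suppose $Y_0\in\{0,1\}$ and $\eta=1/(\delta\sqrt B)$. Since $\E[Y_0-m_\tau]=0$, the bias on $\cls$ is at most
\[
\delta\,\E|Y_0-m_\tau|=2\delta\,\E[m_\tau(1-m_\tau)]=2\delta\,\E\sum_k\Delta_k^2\one\{r_k\le\eta\}=2\delta\int_{\{s\le\eta^2\}}s(c)\,dc.
\]
We have $\delta s\le\sqrt{s/B}$ exactly when $s\le\eta^2$. Adding the bias and the standard deviation therefore gives $e_{\ord}\le2\Lambda$.

\paragraph{Lower bounds.}
For $\eta>0$, let
\[
h=\sum_{k=1}^Lb_k\Delta_k,\qquad b_k=\frac1{\max(r_k,\eta)}.
\]
The coefficient $b_k$ is bounded and $\F_{k-1}$-measurable. Hence $\E[h\mid X]=0$, and $h_\sigma=\sum_{k\le\sigma}b_k\Delta_k$ for every stopping time $\sigma$. By \eqref{e:calibration},
\[
\E[h_\sigma^2\mid X=x]=\E\Bigl[\sum_{k\le\sigma}b_k^2\Delta_k^2\Bigm|X=x\Bigr]\le\E\Bigl[\sum_{k\le\sigma}w_kr_k^2b_k^2\Bigm|X=x\Bigr]\le C_\sigma(x).
\]
So $h$ is a certificate of type $\ord$. The equality case of Proposition~\ref{p:index} gives
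\[
\E[hY_0]=\E\sum_kb_k\Delta_k^2=\int_0^\infty\min\{\sqrt{s(c)},\ s(c)/\eta\}\,dc.
\]
This increases to $\Gamma$ as $\eta\downarrow0$, so Proposition~\ref{p:lower}(b) completes the proof of Theorem~\ref{t:main}.

For Theorem~\ref{t:finite}, take $\eta=1/(\delta\sqrt B)$, so that $\E[hY_0]=\sqrt B\Lambda$. With $b_0=0$, summation by parts gives
\[
h=\sum_k(b_k-b_{k-1})(Y_0-m_{k-1}).
\]
The $b_k$ are nondecreasing and $|Y_0-m_{k-1}|\le1$, so $|h|\le b_L\le\delta\sqrt B$. Proposition~\ref{p:lower}(a) now gives $e_{\ord}^2\ge\Lambda^2/(4+\pi^2)\ge\Lambda^2/16$. \qed

\section{Proof of Theorem~\ref{t:any}}\label{a:any}

\paragraph{Upper bounds.}
A \emph{design} for $f$ consists of a decomposition $f=b(X)+\sum_{j\le J}a_j$, where $a_j$ is $\tau_j$-computable, and rates $\rho_j(x)\ge0$ such that $a_j=0$ where $\rho_j=0$. For each $j$, independently draw a Poisson process of inputs with intensity $N\rho_j(x)$ times the input law. Add $a_j/(N\rho_j)$ over all points and all $j$, and add the known number $\E b(X)$. Under $P'$ this estimator has mean $\E_{P'}f$, variance $V/N$ and expected cost $NC$, where
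\begin{equation}\label{e:design}
V=\E_{P'}\sum_j\frac{a_j^2}{\rho_j},\qquad C=\E_{P'}\sum_j\rho_j\sum_{i\in S(\tau_j)}c_i.
\end{equation}

Take a decomposition in \eqref{e:variational} and move the conditional means of the $a_j$ into $b$. Set $\rho_j=(\Var[a_j\mid X]/C_{\tau_j}(X))^{1/2}$, with $0/0=0$. Under $P$, both $V$ and $C$ then equal the sum in \eqref{e:variational}. On $\cls$ each grows by a factor of at most $1+\delta$. Hence, for any $\epsilon>0$, budget $B$ suffices to estimate $\E_{P'}f$ with error $(1+\delta)(\Gamma_t(f)+\epsilon)/\sqrt B$.

Taking $f=Y_0$ gives the upper bound in (a). For (b), add the constant $\E[Y_0-f]$ to the estimator. The remaining bias is at most $\delta\E|Y_0-f|$.

\paragraph{Lower bounds.}
We claim that any $h\in L^2$ satisfying $\E[hf]\le\Gamma_t(f)$ for all $f$ has a version that is a certificate. Functions of $X$ have $\Gamma_t=0$, so $\E[h\mid X]=0$.

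For each $x$, maximizing $\E[h_\tau^2\mid X=x]-C_\tau(x)$ over rules of type $t$ is a dynamic program with finitely many steps and actions. Backward induction gives a maximizing rule $\tau^*$ that is measurable in $x$. Let $R$ be the set of $x$ where the maximum is positive, and take $f=\one_R(X)h_{\tau^*}$. Then
\[
\E\bigl[\one_R\,\E[h_{\tau^*}^2\mid X]\bigr]=\E[hf]\le\Gamma_t(f)\le\E\Bigl[\one_R\sqrt{C_{\tau^*}(X)\,\E[h_{\tau^*}^2\mid X]}\Bigr].
\]
This forces $\nu(R)=0$. Set $h=0$ on $R$ and on the null set where the conditional moment conditions fail. This proves the claim.

The functional $\Gamma_t$ is a seminorm on $L^2$, and running all the models shows that $\Gamma_t(f)\le\sqrt{W_L}\,\|f\|_2$. The Hahn--Banach theorem gives $h\in L^2$ with $\E[hf]\le\Gamma_t(f)$ for all $f$ and $\E[hY_0]=\Gamma_t(Y_0)$. Proposition~\ref{p:lower}(b) proves the lower bound in (a). Letting $\delta\to0$ and comparing with Theorem~\ref{t:main} gives $\Gamma_{\ord}(Y_0)=\Gamma$.

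For (b), apply the Hahn--Banach theorem instead to the seminorm
\[
\|f\|_B=\inf_{f'\in L^2}\{\Gamma_t(f')+\delta\sqrt B\,\E|f-f'|\}.
\]
It is at most $\Gamma_t(f)$ and at most $\delta\sqrt B\,\E|f|$. The resulting $h$ is thus a certificate with $|h|\le\delta\sqrt B$ and $\E[hY_0]=\|Y_0\|_B$. Proposition~\ref{p:lower}(a) gives $e_t\ge\|Y_0\|_B/(4\sqrt B)$. \qed

\section{Proof of Theorem~\ref{t:learn}}\label{a:learn}

We construct a countable family of designs that are unbiased for every law, and choose among them with a pilot sample.

\paragraph{Simple designs.}
A rule is specified by one decision map of $(x,y_S)$ for each set $S$ of models already run. A $\tau$-computable function is likewise specified by one function of $(x,y_S)$ for each $S$. Call a map \emph{simple} if it is constant on the cells of a finite dyadic grid and outside the grid, with rational values if it is real-valued.

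Call a design for $Y_0$ simple if its decision maps, $b$, $a_1,\ldots,a_{J-1}$ and its rates are simple, its rates are positive, and its last term is the remainder
\[
a_J=Y_0-b-\sum_{j<J}a_j,
\]
computed by running all the models in order. There are countably many simple designs of type $t$. Each is unbiased on every ensemble with integrable $Y_0$.

We claim that under $P$,
\begin{equation}\label{e:dense}
\inf_{d\text{ simple}}V(d)\,C(d)\le\Gamma_t(Y_0)^2.
\end{equation}
Start from a design of Appendix~\ref{a:any} with $V=C$ close to $\Gamma_t(Y_0)$. Clip its rates to $[\epsilon,1/\epsilon]$, with $\epsilon$ rational. This increases $V$ by at most $\epsilon\sum_j\E a_j^2$ and $C$ by at most $\epsilon JW_L$.

Next truncate $b$ and the $a_j$, and approximate the finitely many defining maps in probability by simple maps with the same bounds and allowed actions. The new rules agree with the old ones with probability tending to one, and the new terms converge in $L^2$. So their contributions to $V$ and $C$ converge, and the remainder tends to zero in $L^2$. Give the remainder the rate $\epsilon$. It contributes $o(1)$ to $V$ and $\epsilon W_L$ to $C$. Letting $\epsilon\to0$ proves \eqref{e:dense}.

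\paragraph{The algorithm.}
Enumerate the simple designs, starting with $b=0$, $J=1$, $\rho_1=1$. Let $K=\lceil\log B\rceil$ and $n=\lceil\sqrt B\rceil$. Among the first $K$ designs, keep those for which $J$, $|b|$, $|a_j|$ ($j<J$), $\rho_j$ and $1/\rho_j$ are all at most $K$. Every simple design is kept once $B$ is large.

Run all the models at $n$ independent inputs, and form the sample averages $\hat V(d)$ and $\hat C(d)$ of the integrands in \eqref{e:design}. Let $\hat d$ minimize $\hat V\hat C$ over the kept designs. Run $\hat d$ on fresh inputs with scale
\[
N=\frac{B'}{\hat C(\hat d)},\qquad B'=\frac{B-nW_L}{1+K^4/\sqrt n}.
\]

\paragraph{Analysis.}
Conditionally on the pilot sample, the estimator is unbiased. The integrand of $C$ lies in $[W_L/K,K^2W_L]$, so $\E\max_d|\hat C-C|\le K^3W_L/\sqrt n$ for every ensemble. Hence $\E[C(\hat d)/\hat C(\hat d)]\le1+K^4/\sqrt n$, and the total expected cost is at most $B$. This proves (a).

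Now let $V$, $C$ and expectations refer to an ensemble in $\cls$. For any kept design $d_0$, the choice of $\hat d$ gives
\begin{equation}\label{e:oracle}
B'\,\Var[\widehat{\mathcal Q}_B]=\E[V(\hat d)\hat C(\hat d)]\le V(d_0)C(d_0)+2K^2W_L\,\E\max_d|\hat V(d)-V(d)|.
\end{equation}
The integrand of $V$ is at most $K^2(|Y_0|+K^2)^2$. Let $q=\min(2,1+\alpha/2)$. The von Bahr--Esseen inequality \cite{bahr} states that the average of $n$ independent copies of a centered variable $T$ has $q$th absolute moment at most $2n^{1-q}\E|T|^q$. The last term of \eqref{e:oracle} is therefore $O(K^9n^{1/q-1})$, which tends to zero uniformly on $\cls$.

Finally, $B'/B\to1$, and $V(d_0)C(d_0)$ is at most $(1+\delta)^2$ times its value under $P$. Taking the infimum over $d_0$ and using \eqref{e:dense} proves (b). \qed

\section{Proof of Corollary~\ref{c:rates}}\label{a:rates}

All implied constants depend only on $a,a',\gamma$. Consider the rule that stops at stage $k$, or earlier if the conditional variance vanishes. By \eqref{e:hierarchy} it has cost $O(2^{(\gamma-1)k})$ and prediction error $O(2^{-k})$, and the error is zero if $k=L$. Thus $D(c)\lesssim c^{-1/(\gamma-1)}$ for all $c>0$.

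Conversely, $(v_k)$ is a supermartingale bounded by $1/4$. If $\E W_\tau\le c$ and $k<L$, then
\[
\E v_\tau\ge\E[v_k\one\{\tau\le k\}]\ge a2^{-k}-\frac{c}{4w_{k+1}}.
\]
Hence $D(c)\asymp c^{-1/(\gamma-1)}$ for $1\le c\lesssim2^{(\gamma-1)L}$. For any $b>1$, convexity gives
\[
\frac{D(c)-D(bc)}{(b-1)c}\le s(c)\le\frac{2D(c/2)}c.
\]
With $b$ a large constant, we obtain $s(c)\lesssim c^{-\gamma/(\gamma-1)}$ for all $c$, and the reverse bound for $1\le c\lesssim2^{(\gamma-1)L}$. Also $\int_0^1\sqrt s\le\sqrt{D(0)}\le1/2$.

Since $s$ is nonincreasing,
\[
\Lambda(B,\delta)=\min_{c\ge0}\Bigl\{\delta D(c)+B^{-1/2}\int_0^c\sqrt{s(c')}\,dc'\Bigr\}.
\]
The first term is of order at most $\varepsilon$ exactly when $c\gtrsim\varepsilon^{1-\gamma}$. We have $\kappa\le2$. By Theorem~\ref{t:finite} and Corollary~\ref{c:order}, the least budget is therefore of order
\[
\varepsilon^{-2}\Bigl(\int_1^{\varepsilon^{1-\gamma}}c^{-\gamma/(2\gamma-2)}\,dc\Bigr)^2,
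\]
which gives the three stated rates.

If the runs are fixed in advance, the rules in Step 2 of Appendix~\ref{a:lower} are fixed sets $S$. Proposition~\ref{p:lower}(a) then needs \eqref{e:certificate} only for such sets. Take the largest $k$ with $a2^{-k}\ge9\varepsilon$, which satisfies $0\le k<L$, and let
\[
h=H(Y_0-m_k),\qquad H=\sqrt{w_{k+1}/\E v_k}.
\]
If $S$ lies within the first $k$ stages, then $h_S=0$. Otherwise $\E h_S^2\le w_{k+1}\le\sum_{i\in S}c_i$. Since $|h|\le H$, an error of at most $\varepsilon$ requires
\[
\varepsilon^2\ge\frac{w_{k+1}\E v_k}{4B+4\pi^2w_{k+1}/\E v_k}.
\]
Using $\E v_k\ge9\varepsilon$ and $8\pi^2<81$, we conclude that $B\ge w_{k+1}\E v_k/(8\varepsilon^2)\gtrsim\varepsilon^{-1-\gamma}$. \qed

\end{document}
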